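# HOW MANY OCCUPANCY STATES DOES SEQUENTIAL PLANNING NEED IN ZS-POSGS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential point-based value iteration solves zero-sum partially observable stochastic games (zs-POSGs) by greedy backups at sampled occupancy states. Its existing guarantee requires the sample to cover the reachable occupancies, which can take doubly exponentially many points in the horizon. We determine how many points the backups need when the points are well placed. With rewards bounded by $m$, effective horizon $H$ and $A$ opponent actions, the worst-case answer is $\Theta(m^2H^4\log A/\varepsilon^2)$ per sub-stage. It does not depend on the numbers of states, observations or focal actions. The upper bound comes from an explicit placement rule that matches any reference policy to within $\varepsilon$. The lower bound holds for every placement and pruning scheme under lexicographic tie-breaking. The same rate holds for simultaneous backups. Under random expansion, however, the two backups differ sharply: on a game with binary actions and observations, $O(\log(1/\varepsilon))$ points suffice for the simultaneous backup, while the sequential one needs doubly exponentially many to reach constant accuracy.

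## 1 INTRODUCTION

Point-based value iteration (PBVI) applies Bellman backups at finitely many information states and reuses the resulting policies elsewhere (Pineau et al., 2003). Its cost depends on how many states must be sampled. For POMDPs, it is enough to cover the beliefs reachable under an optimal policy (Hsu et al., 2007). For cooperative games planned over occupancy states (Dibangoye et al., 2016; Peralez et al., 2025), the planner's dynamics are deterministic. One point per step, on an optimal trajectory, is then enough.

This fails in zero-sum partially observable stochastic games (zs-POSGs). At an equilibrium occupancy, many continuations can be equally good, and the one selected may lose heavily when the opponent changes its earlier play (Burch et al., 2014). The sample must therefore anticipate deviations. Guarantees for occupancy-based solvers do so through covering arguments (Delage et al., 2023; Escudie et al., 2025), which say little about where a limited number of points should go (Escudie et al., 2026).

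Recently, Anonymous (2026) split each backup into two smaller linear programmes, one per player. Their algorithm, $\texttt{PBVI}_{\texttt{seq}}$, expands its sample with random decision rules. Its exploitability bound is proportional to the covering radius of the sample and excludes pruning. The split also restricts how cached continuations are combined: the lottery over them can no longer depend on the player's history. We ask how many occupancies these cheaper backups need, and whether they need more than the simultaneous backup.

We give three results. First, we construct a placement rule under which the existing bound holds with the covering radius replaced by $\frac12\sqrt{\ln A/N}$, for $N$ points per sub-stage. The rule takes a reference policy, and its loss is measured against that reference. Second, we prove a lower bound that matches in the accuracy, the horizon and the number of opponent actions. It applies to both backups and to arbitrary pruning. Third, we show that random expansion separates the two backups by a doubly exponential factor. Thus the sequential split has no worst-case cost in sample size when points are well placed, but it can have a very large one when they are random.

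## 2 PRELIMINARIES

This section fixes the model and the backups, and then reviews the closest guarantees.

### 2.1 zs-POSGs and Sequential Occupancies

We consider a finite zs-POSG $(\mathcal S,\mathcal A_1,\mathcal A_2,\mathcal Z_1,\mathcal Z_2,p,r,b,\gamma,\ell)$ with $|r|\le m$, $\gamma\in(0,1]$ and $A\doteq|\mathcal A_2|\ge2$. At stages $t=0,\dots,\ell-1$, each player $i$ draws an action from a decision rule $d_{i,t}$ applied to its own action–observation history. Player 1 maximises the expected discounted return $v_{\pi,y}(b)$, where $\pi$ is its policy and $y$ is that of player 2. The *guarantee* of $\pi$ is $g(\pi)\doteq\min_y v_{\pi,y}(b)$. Its *exploitability* is $\max_{\pi'}g(\pi')-g(\pi)$. We identify mixed and behavioural policies (Kuhn, 1953). Put

$$H_t\doteq\sum_{n=t}^{\ell-1}\gamma^n,\qquad H\doteq H_0,\qquad W\doteq\sum_{t=0}^{\ell-1}H_t=\sum_{n=0}^{\ell-1}(n+1)\gamma^n\le H^2 .$$

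Following Anonymous (2026), each stage has two planning sub-stages. An occupancy at $(1,t)$ is the law of $(s,h_1,h_2)$ under the earlier rules. An occupancy at $(2,t)$ also includes $a_1$, which player 2 does not observe. We write $\tau(x,d)$ for the successor of $x$ under rule $d$, and $\rho(x,d_2)$ for the expected reward at $(2,t)$.

A *suffix* $\sigma$ at a sub-stage is a policy for the remaining decisions of player 1. Its worst-case return from $x$, discounted to the current stage, is its *envelope*

$$\mathtt{Val}_\sigma(x)=\sum_{h_2}f_\sigma(b_{h_2}),\qquad f_\sigma(\beta)\doteq\min_{\alpha\in\Gamma_\sigma}\langle\beta,\alpha\rangle .$$

Here $b_{h_2}$ is the unnormalised slice of $x$ at $h_2$, and $\Gamma_\sigma$ has one vector for each deterministic continuation of player 2 (Anonymous, 2026, Theorem 4.1). We use these complete envelopes throughout. The maps $\tau$, $\rho$ and $\mathtt{Val}_\sigma$ extend homogeneously to unnormalised occupancies.

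### 2.2 Greedy Backups

Each sub-stage $\nu$ has a cache $\mathcal C_\nu$ of suffixes. The terminal cache contains the empty suffix. A backup at $x$ solves one of the problems below, with $\sigma'$ ranging over the next cache. The sequential backups at $(1,t)$ and $(2,t)$ are

$$\max_{d_1,\sigma'}\ \mathtt{Val}_{\sigma'}(\tau(x,d_1)),\tag{S1}$$

$$\max_{\lambda}\min_{d_2}\Big[\rho(x,d_2)+\gamma\sum_{\sigma'}\lambda(\sigma')\,\mathtt{Val}_{\sigma'}(\tau(x,d_2))\Big].\tag{S2}$$

These are the problems solved by LP$_1$ and LP$_2$ of Anonymous (2026). The first outputs the suffix that plays $d_1$ and then $\sigma'$. The second outputs the suffix that privately draws $\sigma'$ from the distribution $\lambda$.

The simultaneous backup goes directly from $(1,t)$ to $(1,t+1)$. It uses the history-dependent variables $\xi(a_1,\sigma'\mid h_1)$ of Escudie et al. (2025). We write it so that, as in (S2), the rule $d_2$ cannot depend on $\sigma'$:

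$$\max_\xi\min_{d_2}\sum_{\sigma'}\Big[\rho(x^{\sigma'},d_2)+\gamma\,\mathtt{Val}_{\sigma'}(\tau(x^{\sigma'},d_2))\Big],\tag{Sim}$$

where $x^{\sigma'}(s,h_1,h_2,a_1)\doteq x(s,h_1,h_2)\,\xi(a_1,\sigma'\mid h_1)$. Its output draws $(a_1,\sigma')$ from $\xi$. Composing (S1) and (S2) can only produce products $\xi=d_1(a_1\mid h_1)\lambda(\sigma')$.

In all three problems, the suffix $\sigma$ built from a feasible solution satisfies

$$\mathtt{Val}_\sigma(x)\ \ge\ \text{the objective value of that solution}.\tag{1}$$

Indeed, the objective is the value of $\sigma$ against an opponent who is told $\sigma'$ after acting at stage $t$. Equality holds if $\sigma'$ is not random, or if the later actions of player 2 do not affect the return.

**Definition 2.1.** A *greedy run* starts with empty nonterminal caches. It performs backups at reachable occupancies, adds their outputs to the caches, and may delete cached suffixes, in any order. It returns a policy from the root cache. It has *budget* $N$ if, at each sub-stage, either at most $N$ distinct occupancies are ever used or the cache never holds more than $N$ suffixes.

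### 2.3 Earlier Guarantees

Theorem 4.5 of Anonymous (2026) bounds the exploitability of unpruned $\texttt{PBVI}_{\texttt{seq}}$ by $8mW\delta$, where $\delta$ is the $\ell_1$-covering radius of the sample. Even $\delta<1/4$ can require $\exp(\Omega(2^\ell))$ points (Appendix C).

For matrix games, mixtures of $O(\log A/\varepsilon^2)$ pure strategies suffice (Althöfer, 1994; Lipton & Young, 1994). They can be found by responding to exponential weights (Freund & Schapire, 1999), and this order is necessary in general (Althöfer, 1994; Klein & Young, 2015). CFR-D (Burch et al., 2014) and ReBeL (Brown et al., 2020) apply such averaging to subgame solutions. When this is nested, each of $N$ points receives its own $N$ successors, so the count is exponential in the depth. We show that one set of $N$ successors can serve all of them, and we determine the resulting dependence on the horizon.

Other methods change the local problem. They impose counterfactual-value constraints (Burch et al., 2014; Brown & Sandholm, 2017), regularise (Sokota et al., 2023), or average successive rules (Escudie et al., 2026). We keep the greedy backups and choose only where they are applied.

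## 3 THE STEERED SWEEP

Our rule holds player 1's past decisions at a reference policy $\pi$ and varies only those of player 2. The reference determines the sample points. It is never inserted into a cache.

### 3.1 Conditional Values and Targets

Let $x_\nu^{\pi,y}$ be the occupancy reached at $\nu=(i,t)$ under $(\pi,y)$. In this section, $h$ denotes a history of player 2 that has positive probability under $\pi$ and some $y$.

The policy $y$ enters the slice of $x_\nu^{\pi,y}$ at $h$ only through a scalar, namely the product of its action probabilities along $h$. The normalised slice $\beta_{\nu,h}$ is therefore independent of $y$. So are the conditional expected reward $r^\pi(h,a)$ and the observation law $p^\pi(z\mid h,a)$. For a suffix $\sigma$ at $\nu$, put $c_\sigma(h)\doteq f_\sigma(\beta_{\nu,h})$. By homogeneity,

$$\mathtt{Val}_\sigma(x^{\pi,y}_\nu)=\mathbb E_y[c_\sigma(h_t)],\tag{2}$$

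where $h_t$ is player 2's history at stage $t$ and $\mathbb E_y$ is expectation under $(\pi,y)$.

**Definition 3.1.** Let $\bar c_\nu$ be the mean of $c_\sigma$ over the $N$ suffixes generated at $\nu$, with $\bar c_{(1,\ell)}=0$. The *targets* are

$$u_{(2,t)}(h)\doteq\min_a\Big[r^\pi(h,a)+\gamma\sum_zp^\pi(z\mid h,a)\,\bar c_{(1,t+1)}(haz)\Big],\qquad u_{(1,t)}\doteq\bar c_{(2,t)} .$$

A greedy suffix may fall far below its target at particular histories. It cannot do so on average at its own sample point.

**Lemma 3.2** (Proof in App. A.1)**.** *For every $y$, the output $\sigma$ of a sequential backup at $x^{\pi,y}_\nu$ has nonnegative gain*

$$G\doteq\mathbb E_y[c_\sigma(h_t)-u_\nu(h_t)].$$

*The same holds for (Sim) at $(1,t)$, with target $u_{(2,t)}$.*

### 3.2 Steering the Opponent

We record accumulated shortfalls in functions $D=(D_t)_{t<\ell}$ of player 2's histories. The next point is placed where an opponent collecting these shortfalls would go. Set $\theta_t\doteq2mH_t/\sqrt{N\ln A}$ and $V_\ell\doteq0$, and define

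$$Q_t(h,a)\doteq\sum_zp^\pi(z\mid h,a)V_{t+1}(haz),\qquad V_t(h)\doteq D_t(h)+\theta_t\ln\sum_ae^{Q_t(h,a)/\theta_t}.\tag{3}$$

The *soft response* to $D$ is the policy $y(a\mid h)\propto e^{Q_t(h,a)/\theta_t}$.

Recursion (3) is the soft Bellman equation (Ziebart et al., 2010; Neu et al., 2017). We use it as a potential for approachability (Blackwell, 1956), in the spirit of online learning in MDPs (Zimin & Neu, 2013). One potential is carried through all sub-stages, so the entropy of each opponent decision is paid for only once.

**Algorithm 1** The steered sweep.

```
function SteeredSweep(π, N)
  D_t ← 0 for all t; empty all nonterminal caches
  for ν = (i,t) = (2,ℓ−1), (1,ℓ−1), ..., (1,0) do
    compute the target u_ν
    repeat N times
      y ← soft response to D
      σ ← greedy backup at x_ν^{π,y}; add σ to C_ν
      D_t ← D_t + γ^t (u_ν − c_σ)/N
  return a policy in C_(1,0) with the largest guarantee
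```

The simultaneous version visits only the sub-stages $(1,t)$ and uses the targets $u_{(2,t)}$.

### 3.3 The Approximation Guarantee

**Theorem 3.3** (Proof in App. A.3)**.** *For every zs-POSG, reference $\pi$, integer $N\ge1$ and choice among optimal backup solutions, either version of Algorithm 1 returns a policy $\hat\pi$ with*

$$g(\hat\pi)\ \ge\ g(\pi)+\frac1N\sum_{\nu=(i,t)}\sum_{j=1}^N\gamma^tG_{\nu,j}-4mW\sqrt{\frac{\ln A}{N}},$$

*where $G_{\nu,j}\ge0$ is the gain of the $j$-th backup at $\nu$.*

The reference can be the incumbent of an earlier run. Its caches, however large, can then be replaced by caches of size $N$ at the stated loss. Two other choices of reference give absolute guarantees.

**Corollary 3.4** (Proof in App. A.3)**.**

1. *For every game and deterministic backup solver, there are lists of $N=\lceil16m^2W^2\ln A/\varepsilon^2\rceil$ reachable occupancies per sub-stage on which one backward sweep returns a policy with exploitability at most $\varepsilon$.*
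2. *Repeat Algorithm 1 with independent references from a distribution of full support, keeping only the best policy between sweeps. No cache exceeds size $N$. Almost surely, the limiting exploitability is at most $4mW\sqrt{\ln A/N}$.*

The last expression is the bound $8mW\delta$ with $\delta$ replaced by $\frac12\sqrt{\ln A/N}$.

## 4 A MATCHING LOWER BOUND

A lower bound must specify how ties are broken, since a solver that happened to select equilibrium continuations would need only the equilibrium trajectory. We say that ties are broken *lexicographically* if (S1) and (Sim) select an optimal solution whose rule $d_1$ is lexicographically largest, for a fixed order of histories and actions. In (Sim), $d_1$ is the action marginal of $\xi$. All other ties may be broken arbitrarily.

**Theorem 4.1** (Proof in App. B)**.** *Fix $m>0$, $A\ge2$, $N\ge1$, and $\gamma,\ell$ with $H\ge6$. Let $k\doteq\lfloor\log_2A\rfloor$. There is a zs-POSG with these parameters on which every greedy run with budget $N$ and lexicographic tie-breaking, sequential or simultaneous, returns a policy with exploitability at least*

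$$\frac{mH}{256}\min\Big\{1,\ H\sqrt{k/N}\Big\}.$$

A single matrix game with stakes $mH$ gives a loss of order $mH\sqrt{k/N}$. To gain the second factor of $H$, we offer player 1 a sequence of guessing games of increasing value, of which it may play only one. It should wait for the last. With $N$ cached guesses, however, each game looks worse than its predecessor at every occupancy where the choice is still open. The greedy planner therefore commits one stage earlier, then earlier again, and finally plays the first game.

Theorem 4.1, Corollary 3.4 and $W\le H^2$ together give the rate.

**Corollary 4.2.** *Let $H\ge6$ and $0<\varepsilon<mH/256$. For either backup, the least budget with which exploitability $\varepsilon$ is attainable in every game and under every tie-breaking rule is*

$$\Theta\big(m^2H^4\log A/\varepsilon^2\big),$$

*with absolute implied constants.*

## 5 RANDOM EXPANSION

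The expansion step of $\texttt{PBVI}_{\texttt{seq}}$ applies random decision rules to points already sampled. We consider its natural implementation for two actions $\pm1$. Each new point comes from an existing one through a fresh rule whose probabilities $d(+1\mid h)$ are independent and uniform on $[0,1]$. The simultaneous version draws one such rule for each player.

**Theorem 5.1** (Proof in App. C)**.** *For every $\ell\ge3$, there is a zs-POSG with $m=\gamma=1$, $O(\ell)$ states, and two actions and two observations per player, with the following property. Suppose that random expansion generates $N\ge1$ points at $(1,\ell-1)$.*

1. *With probability at least $1-N\exp(-2^{\ell-7})$, every sequential greedy run on the sampled points returns a policy with exploitability at least $1/12$.*
2. *One unpruned backward sweep of simultaneous backups returns a policy with expected exploitability at most $2^{-N}$.*

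At $\ell=14$, the largest horizon in the experiments of Anonymous (2026), seven points give the simultaneous method expected exploitability below $0.01$. With $10^{50}$ points, the sequential method still fails with probability above $0.9999$.

The cause is the shared lottery in (S2). In this game, player 1 should answer $+1$ with probability $3/4$ after every observation sequence. Each sampled continuation answers $+1$ after about half of the sequences, and so does any shared mixture of them. The simultaneous backup reweights the continuations separately for each sequence. By Corollary 3.4, $O(\ell^4/\varepsilon^2)$ well-placed points remove the obstacle.

## 6 CONCLUSION

Greedy point-based planning in zs-POSGs does not require a cover of the occupancy space. The worst-case number of well-placed points, and likewise of cached envelopes, is $\Theta(m^2H^4\log A/\varepsilon^2)$ per sub-stage for both backups. The smaller programmes of the sequential method can, however, make it far more sensitive to where those points lie.

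**Limitations.** Our bounds count occupancies and envelopes, each of which can be very large. They do not give a faster solver. Corollary 3.4(1) uses an optimal reference, and Corollary 3.4(2) does not bound the number of sweeps. We analyse complete envelopes. Keeping only the vectors active at a sample point, as in Appendix D of Anonymous (2026), can overestimate an envelope elsewhere and is not covered by Theorem 3.3. Finally, the games in Theorem 4.1 grow with $N$, and both negative results concern constructed games.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been independently refereed or machine-checked.

# Appendix — Detailed Proofs

## A PROOFS FOR THE STEERED SWEEP

### A.1 Proof of Lemma 3.2

By (1) and (2), it suffices to exhibit a feasible solution whose objective is at least the expected target. Write $x=x_\nu^{\pi,y}$, and let $q$ be the law of $h_t$.

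**Sub-stage $(1,t)$.** Take $d_1=\pi_t$, so that $\tau(x,d_1)=x^{\pi,y}_{(2,t)}$. By (2), the objective of $(\pi_t,\sigma')$ is $\mathbb E_y[c_{\sigma'}(h_t)]$. Its maximum over the cache is at least its mean, which is $\mathbb E_y[u_{(1,t)}(h_t)]$.

**Sub-stage $(2,t)$.** Take $\lambda$ uniform over the $N$ suffixes generated at $(1,t+1)$, counted with multiplicity. The slice of $\tau(x,d_2)$ at $haz$ is $q(h)\,d_2(a\mid h)\,p^\pi(z\mid h,a)\,\beta_{(1,t+1),haz}$. The objective is therefore

$$\min_{d_2}\sum_{h,a}q(h)\,d_2(a\mid h)\Big[r^\pi(h,a)+\gamma\sum_zp^\pi(z\mid h,a)\,\bar c_{(1,t+1)}(haz)\Big]=\mathbb E_y[u_{(2,t)}(h_t)].$$

**Simultaneous backup.** The product of $\pi_t$ and this uniform $\lambda$ is feasible in (Sim) and has the same objective. □

### A.2 The Potential

Let $\Phi(D)\doteq V_0(\varnothing)$, with $V$ defined by (3).

**Lemma A.1.**

1. *$\Phi(0)=\ln A\sum_t\theta_t$, and $\Phi(D)\ge\mathbb E_y\sum_tD_t(h_t)$ for every policy $y$.*
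2. *Let $y$ be the soft response to $D$. Obtain $D'$ by adding a function $\varphi$ with $|\varphi|\le B$ to a single $D_t$. Then*
$$\Phi(D')-\Phi(D)\le\mathbb E_y[\varphi(h_t)]+\frac{B^2}{2\theta_t}.$$

*Proof.* When $D=0$, each step of (3) adds $\theta_t\ln A$. For general $D$, the logarithmic term in (3) is at least $\max_aQ_t(h,a)$. Backward induction gives part 1.

For part 2, let $V'$ correspond to $D'$ and put $R_n\doteq V_n'-V_n$. Then $R_n=0$ for $n>t$ and $R_t=\varphi$. For $n<t$, the definition of $y$ gives

$$R_n(h)=\theta_n\ln\sum_ay(a\mid h)\exp\Big(\frac1{\theta_n}\sum_zp^\pi(z\mid h,a)R_{n+1}(haz)\Big).$$

For a bounded random variable $X$, the map $\theta\mapsto\theta\ln\mathbb E e^{X/\theta}$ is nonincreasing, by the power-mean inequality. Since $\theta_n\ge\theta_t$, we obtain an upper bound by replacing $\theta_n$ with $\theta_t$ while keeping $y$ fixed. Jensen's inequality for the sum over $z$ then yields

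$$e^{R_n(h)/\theta_t}\le\sum_{a,z}y(a\mid h)\,p^\pi(z\mid h,a)\,e^{R_{n+1}(haz)/\theta_t}.$$

Iterating gives $R_0(\varnothing)\le\theta_t\ln\mathbb E_ye^{\varphi(h_t)/\theta_t}$. By Hoeffding's lemma (Hoeffding, 1963), $\theta\ln\mathbb Ee^{X/\theta}\le\mathbb EX+B^2/(2\theta)$ whenever $|X|\le B$. This proves part 2. □

### A.3 Proofs of Theorem 3.3 and Corollary 3.4

**Step 1 — One backup.** At stage $t$, both $\gamma^t|c_\sigma|$ and $\gamma^t|u_\nu|$ are at most $mH_t$. For $u_{(2,t)}$, this uses $H_t=\gamma^t+H_{t+1}$. The increment $\varphi=\gamma^t(u_\nu-c_\sigma)/N$ thus satisfies $|\varphi|\le2mH_t/N$. Under the current soft response, its expectation is $-\gamma^tG_{\nu,j}/N$. By Lemma A.1(2), the backup increases $\Phi$ by at most

$$-\frac{\gamma^tG_{\nu,j}}N+\frac{2m^2H_t^2}{N^2\theta_t}.$$

**Step 2 — The whole sweep.** Let $\mathcal G\doteq\frac1N\sum_{\nu,j}\gamma^tG_{\nu,j}$, and let $D$ now denote the final shortfalls. Each stage has at most $2N$ backups. Hence

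$$\Phi(D)\le-\mathcal G+\sum_t\Big(\theta_t\ln A+\frac{4m^2H_t^2}{N\theta_t}\Big)=-\mathcal G+4mW\sqrt{\frac{\ln A}N}.\tag{4}$$

**Step 3 — Telescoping.** Since $u_{(1,t)}=\bar c_{(2,t)}$, the increments at stage $t$ sum to

$$D_t=\gamma^t\big(u_{(2,t)}-\bar c_{(1,t)}\big).$$

The simultaneous version gives this identity directly. Let $y^\circ$ choose, at every history, a minimising action in the definition of $u_{(2,t)}$. Writing $r_t$ for the stage reward,

$$\mathbb E_{y^\circ}\sum_tD_t(h_t)=\mathbb E_{y^\circ}\sum_t\gamma^t\Big[r_t+\gamma\bar c_{(1,t+1)}(h_{t+1})-\bar c_{(1,t)}(h_t)\Big]=v_{\pi,y^\circ}(b)-\bar c_{(1,0)}(\varnothing).$$

We have $v_{\pi,y^\circ}(b)\ge g(\pi)$. At the root, $c_\sigma(\varnothing)=g(\sigma)$, so $\bar c_{(1,0)}(\varnothing)\le g(\hat\pi)$. Lemma A.1(1) gives $\Phi(D)\ge g(\pi)-g(\hat\pi)$. Together with (4) and Lemma 3.2, this proves Theorem 3.3.

**Step 4 — The corollary.** For part 1, run Algorithm 1 with an optimal reference and record its points in order. A deterministic solver reproduces the same outputs on these lists. For part 2, $g$ is continuous on the compact set of behavioural policies. The supremum of the references' guarantees is therefore almost surely the game value. Applying Theorem 3.3 to each sweep proves the claim. □

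## B THE LOWER BOUND — PROOF OF THEOREM 4.1

The construction resembles the chain examples for error propagation in approximate dynamic programming (Bertsekas & Tsitsiklis, 1996; Scherrer & Lesner, 2012). There the errors are chosen adversarially. Here the backups are exact and the budget forces the errors. The one-stage ingredient is a random-sign estimate of the kind used in matrix-game lower bounds.

**Lemma B.1.** *Let $J\ge N$, and let $e_1,\dots,e_J$ be independent and uniform over the $2k$ signed coordinate vectors of $\mathbb R^k$. For a distribution $\lambda$ on $\{1,\dots,J\}$, put $\psi(\lambda)\doteq\mathbb E\|\sum_j\lambda_je_j\|_1$. If $\lambda$ is uniform, then $\psi(\lambda)\le\sqrt{k/J}$. If its support has size at most $N$, then*

$$\psi(\lambda)\ge\kappa\doteq\sqrt{\frac k{k+3N}}.$$

*Proof.* For uniform $\lambda$, each of the $k$ coordinates has second moment $1/(kJ)$. The first claim follows by Cauchy–Schwarz.

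The function $\psi$ is convex and invariant under permutations. For the second claim, we may therefore assume that $\lambda$ is uniform on $N$ indices. Let $X$ be the first coordinate of $e_1+\dots+e_N$, and put $\mu=N/k$. Then $\mathbb EX^2=\mu$ and

$$\mathbb EX^4=\mu+3N(N-1)/k^2\le\mu(1+3\mu).$$

Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge\mu/\sqrt{1+3\mu}$. Hence $\psi(\lambda)=(k/N)\,\mathbb E|X|\ge\kappa$. □

**Step 1 — The game.** Set

$$L\doteq\lfloor H/2\rfloor,\qquad\eta\doteq\min\{\kappa/2,\ 1/L\},\qquad J\doteq\lceil4k/\eta^2\rceil .$$

Then $3\le L\le\ell-1$, $L\ge3H/8$, $J\ge N$ and $\sqrt{k/J}\le\eta/2$.

Player 1 receives a constant observation. Its actions, in order, are the *guesses* $1,\dots,J$ and then $\mathsf{pass}$. Player 2's actions are the vectors of $\{\pm1\}^k$, with duplicates if $A>2^k$. Its only observation before each stage $t\ge1$ is a fresh list $(e^t_1,\dots,e^t_J)$, distributed as in Lemma B.1.

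Play is *live* at stage $t\le L$ if player 1 has always passed before $t$. Live play ends with a score in the following cases.

- A guess at stage $0$ or $1$ scores $-2$.
- Guess $j$ at stage $t\in\{2,\dots,L\}$ scores $\langle a_{2,t-1},e^{t-1}_j\rangle+(t-2)\eta$.
- Passing at stage $L$ scores $-2$.

All scores lie in $[-2,2]$. A score $Y$ obtained at stage $t$ is paid as reward $mHY/(4H_t)$ at each of the stages $t,\dots,\ell-1$. All other rewards are zero. Since $H_t\ge H-t\ge H/2$, rewards are bounded by $m$. The discounted return is $mHY/4$.

A finite state records the clock, whether play is live, the current list, the preceding inner products and any payment due. Under any pair of policies, player 1's actions are independent of the lists and of player 2's actions.

**Step 2 — The value of a guess.** Suppose that player 1 guesses at stage $t\ge2$ with law $\lambda$. Since $\min_{a\in\{\pm1\}^k}\langle a,v\rangle=-\|v\|_1$, its worst-case expected score is

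$$(t-2)\eta-\psi(\lambda).\tag{5}$$

Waiting until stage $L$ and guessing uniformly therefore guarantees an expected score of at least $(L-\tfrac52)\eta\ge L\eta/6$.

**Step 3 — Greedy backups never wait.** We prove the following claim by backward induction on $t=L,\dots,2$.

*Every suffix generated at $(1,t)$ makes a deterministic guess at the all-pass history, and this guess depends only on the occupancy used for the backup.*

Under either alternative in Definition 2.1, the claim implies that $\mathcal C_{(1,t)}$ never contains more than $N$ distinct guesses.

Consider a backup at an occupancy $x$ at $(1,t)$. Take any feasible solution. Let $\sigma$ be its suffix and $d$ its action distribution at the all-pass history.

Suppose that $t<L$ and $\sigma$ passes at that history. By induction, it guesses at stage $t+1$, with a law supported on at most $N$ indices. For (Sim), this is because it draws from the current cache at $(1,t+1)$. For (S1), it follows a single output of (S2), which is a lottery over that cache at some earlier time. By (5) and Lemma B.1, player 2 can choose its stage-$t$ rule so that passing has expected score at most

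$$(t-1)\eta-\kappa\le(t-3)\eta .$$

For $t=L$, passing scores $-2$, which is also at most $(t-3)\eta$.

Let $P$ be the probability under $x$ that play is live. If $P=0$, all feasible solutions are optimal and the lexicographic rule selects guess 1. Otherwise, let $Y_j$ be the expected score of guess $j$ under $x$, given live play. By (1), $\gamma^t$ times the objective is at most

$$K+\frac{mHP}4\Big[\sum_jd(j)Y_j+d(\mathsf{pass})(t-3)\eta\Big],$$

where $K$ accounts for plays that have already ended and depends only on $x$. Equality holds when $d(\mathsf{pass})=0$, since then no remaining action of player 2 affects the return.

Applying (5) to the uniform law gives

$$\max_jY_j\ge\frac1J\sum_jY_j\ge(t-2)\eta-\eta/2>(t-3)\eta .$$

The optimal solutions are thus exactly those with $d$ supported on $\arg\max_jY_j$. The rule at other histories is unconstrained. Lexicographic tie-breaking selects the least maximiser, which depends only on $x$. This proves the claim.

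**Step 4 — Exploitability.** From stage 2 onwards, any root policy follows a suffix generated at $(1,2)$. It therefore guesses by stage 2. Against a constant action of player 2, its expected score is at most 0. By Step 2, its exploitability is at least

$$\frac{mH}4\cdot\frac{L\eta}6=\frac{mH}{24}\min\{1,\ \kappa L/2\}.$$

Finally, $\kappa\ge\frac12\min\{1,\sqrt{k/N}\}$ and $L\ge3H/8$ imply $\kappa L/2\ge\frac3{32}\min\{1,H\sqrt{k/N}\}$. The stated bound follows. □

## C RANDOM EXPANSION — PROOF OF THEOREM 5.1

**Step 1 — The game.** Put $L\doteq\ell-2$. A hidden fair coin decides whether play is *coupled*. After each of the stages $0,\dots,L-1$, each player observes a fresh uniform bit. The two bits are equal in coupled play and independent otherwise. Later observations are constant. Every pair of bit strings is possible, so no part of them is public.

Both players have actions $\pm1$. The only reward is paid at stage $L+1$, in coupled play, and equals

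$$\tfrac13\,a_{2,L}\,(2a_{1,L+1}-1).$$

The state records the clock, the coin and $a_{2,L}$.

For $w\in\{0,1\}^L$, let $\mu_1(w)$ be the mean of $a_{1,L+1}$ when player 1 observes $w$. Define $\mu_2(w)$ likewise for $a_{2,L}$. Given coupled play and $w$, the two actions are independent. The expected return is therefore $\frac16\operatorname{avg}_w\mu_2(w)(2\mu_1(w)-1)$.

At stage $L$, player 2 can choose each $\mu_2(w)\in[-1,1]$ freely, whatever its earlier rules. Hence

$$g(\pi)=-\tfrac16\operatorname{avg}_w|2\mu_1(w)-1|,\tag{6}$$

and the game value is 0. The same expression equals $\mathtt{Val}_\sigma(x)$ at any $(1,t)$ with $t\le L$, where $\mu_1$ is induced by player 1's prefix followed by $\sigma$.

**Step 2 — Last-stage rules are random signs.** At a sampled point of $(1,\ell-1)$, every possible history of player 1 almost surely has positive probability. At a history with bits $w$, the coefficient of its mean action in the backup objective is a positive multiple of $\mu_2(w)$.

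Condition on everything drawn before the fresh rule $d_{2,L}$ that generates this point. Then $\mu_2(w)$ is a fixed convex combination of the variables $2d_{2,L}(+1\mid h_2)-1$, over the histories $h_2$ with bits $w$. These sets of histories are disjoint for different $w$. The variables $\mu_2(w)$ are therefore independent, symmetric and almost surely nonzero.

The greedy rule consequently plays $\chi(w)\doteq\operatorname{sign}\mu_2(w)$. The $N$ points yield independent uniform functions $\chi^1,\dots,\chi^N:\{0,1\}^L\to\{\pm1\}$.

**Step 3 — Sequential backups.** Backup (S1) prepends a rule, and (S2) forms a lottery independent of the history. By induction, every root policy selects its last rule from $\chi^1,\dots,\chi^N$ independently of $w$. Thus $\mu_1=\sum_j\lambda_j\chi^j$ for some distribution $\lambda$. By (6), the exploitability is at least

$$\tfrac16\big(1-2\max_j\operatorname{avg}_w\chi^j(w)\big).$$

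By Hoeffding's inequality, each average exceeds $1/4$ with probability at most $\exp(-2^L/32)=\exp(-2^{\ell-7})$. A union bound proves part 1.

**Step 4 — Simultaneous backups.** Let $\zeta$ be the fraction of strings $w$ on which all the $\chi^j(w)$ agree. Then $\mathbb E\zeta=2^{1-N}$.

Take any sampled point at $(1,L)$. At each string where both signs occur, let $\xi$ select a continuation with sign $+1$ with probability $3/4$, and one with sign $-1$ otherwise. This gives $\mu_1(w)=1/2$. At the remaining strings, $|2\mu_1(w)-1|\le3$. Player 2's last action is irrelevant, so equality holds in (1). By (6), this $\xi$ has objective at least $-\zeta/2$. The greedy output therefore has value at least $-\zeta/2$ at this point.

Now follow the point's ancestors back to the root. Let $x'$ be a point on this chain, with output $\sigma'$, generated from $x$ by $(d_1,d_2)$. By Step 1, the value of $\sigma'$ at the successor of $x$ does not change when $d_2$ changes. The feasible solution that plays $d_1$ and then $\sigma'$ thus has objective $\mathtt{Val}_{\sigma'}(x')$ at $x$. By (1) and induction, the root policy guarantees at least $-\zeta/2$. Taking expectations proves part 2. □

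**Covering number.** In this game, let player 2 use a deterministic sign function of $w$ at stage $L$. Two functions that differ on at least a quarter of the strings give occupancies at $\ell_1$-distance at least $1/2$. The Gilbert–Varshamov bound provides $\exp(\Omega(2^L))$ functions that pairwise differ this much. A sample with covering radius $\delta<1/4$ needs at least that many points, as claimed in Section 2.3.
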